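\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}

\title{A Short Proof of the Monte Carlo Bound for Bias-Corrected Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of Hooker and Mentch's bound on the Monte Carlo error of a bias-corrected random forest. The corrected forest is the average of a two-way table of bounded entries, and entries that share neither a row nor a column are independent. Counting the remaining pairs proves the theorem and lowers its constants from 64 and 80 to 50 and 50. We work in the model of the original proof, where the weights of a residual bootstrap tree are determined by the data and that tree's own seed. An example with three observations shows that the bound is false, for any constants, if this condition is dropped.
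\end{abstract}

\section{Introduction}

This paper simplifies the analysis of the residual bootstrap bias correction for random forests \cite{Breiman2001} proposed by Hooker and Mentch \cite{HookerMentch2015}. Their method builds a forest of $B$ trees and then estimates its bias with $B_o$ further trees. Theorem 4.1 of \cite{HookerMentch2015} bounds the mean squared distance between the result and its infinite version by
\begin{equation} \label{eq:original}
\left( \frac{64}{B} + \frac{80}{B_o} \right) K_n, \qquad K_n = \|F\|_\infty^2 + \sigma^2 (1 + 4 \log n),
\end{equation}
for $n$ observations with regression function $F$ and Gaussian errors of variance $\sigma^2$. This extends the bound $8K_n/B$ for an uncorrected forest in \cite[Theorem 3.3]{Scornet2016}.

The proof in \cite{HookerMentch2015} is the only one we know of. It expands both forests in their leaf weights, writes the estimate as a single, a double and a triple sum, and bounds the three variances separately. We keep the estimate in one piece. It is an average over all ways of pairing a tree from the first forest with a tree from the second, and one count of dependent pairs bounds its variance.

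The tools are classical. The count is the usual variance calculation for a two-sample U-statistic \cite{Hoeffding1948, Lehmann1951}, and bounding a tree by the largest response follows \cite{Scornet2016}. A resemblance between this correction and a two-sample U-statistic was noted in \cite{HookerMentch2015, GhosalHooker2018} in connection with its sampling distribution, where the dependence between data and residuals is an obstacle. Our observation is that, with the data held fixed, the corrected forest is exactly such a statistic in the two sets of \emph{seeds}.

The whole proof is Appendix \ref{app:main}, which needs only the definitions in Section \ref{sec:model}. The other two appendices determine its scope: they extend the bound to out-of-bag residuals and show that it can fail when the second forest is split on the bootstrapped responses.

\section{A Residual Bootstrap with Two Sets of Seeds} \label{sec:model}

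We fix a prediction point $x$ and write the data as $(X_1,Y_1),\ldots,(X_n,Y_n)$. The first forest uses i.i.d.\ seeds $\Omega_1,\ldots,\Omega_B$ and the second uses i.i.d.\ seeds $\Omega^o_1,\ldots,\Omega^o_{B_o}$. The two sets are independent of each other and of the data. A seed holds all the random choices for its tree, including resampled indices, and $E_\Omega$ denotes expectation over the seeds with the data fixed. The estimate is obtained as follows:
\begin{enumerate}
\item For $b = 1,\ldots,B$, build a tree $T_b$ from the data and $\Omega_b$, using any rule whose predictions are weighted averages of the $Y_i$. Set $\hat{F}_B = \frac{1}{B} \sum_b T_b$.

\item Form the residuals $e_j = Y_j - \hat{F}_B(X_j)$.

\item For $k = 1,\ldots,B_o$, add resampled residuals to the fitted values and average the new responses in the leaf containing $x$:
\begin{equation} \label{eq:second}
T^o_k(x) = \sum_{i,j} V_{ij}(\Omega^o_k) \left[ \hat{F}_B(X_i) + e_j \right], \qquad V_{ij} \geq 0, \quad \sum_{i,j} V_{ij} = 1.
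\end{equation}
Here $V_{ij}$ is the weight on observation $i$ carrying residual $j$. It may be any function of $x$, the data and $\Omega^o_k$.

\item Return $\hat{F}^c_{BB_o}(x) = 2 \hat{F}_B(x) - \frac{1}{B_o} \sum_k T^o_k(x)$.
\end{enumerate}
The infinite version replaces each average over seeds by its expectation. With $\hat{F}_\infty = E_\Omega T_1$, $v_{ij} = E_\Omega V_{ij}(\Omega^o_1)$ and $e^\infty_j = Y_j - \hat{F}_\infty(X_j)$, it is
\begin{equation} \label{eq:infinite}
\hat{F}^c_\infty(x) = 2 \hat{F}_\infty(x) - \sum_{i,j} v_{ij} \left[ \hat{F}_\infty(X_i) + e^\infty_j \right].
\end{equation}
Since the two sets of seeds are independent, this equals $E_\Omega \hat{F}^c_{BB_o}(x)$ for all $B$ and $B_o$.

This is the model of \cite[Appendix A]{HookerMentch2015}. There too the second set of weights is written as a function of each tree's own seed, and their independence is used when a variance is divided by the number of trees. The model allows both forests to be split on the original responses. It does not allow $V_{ij}$ to depend on $\Omega_1,\ldots,\Omega_B$, a case we take up in Section \ref{sec:case}.

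\section{Monte Carlo Error and Theoretical Properties}

We obtain the following form of \cite[Theorem 4.1]{HookerMentch2015}, proved in Appendix \ref{app:main}:
\begin{thm} \label{thm:main}
Suppose that $Y_i = F(X_i) + \epsilon_i$ with $\epsilon_i \sim N(0,\sigma^2)$, and that $|F| \leq \|F\|_\infty < \infty$ on the support of the covariates. For every $x$ and all $n, B, B_o \geq 1$,
\[
E \left( \hat{F}^c_{BB_o}(x) - \hat{F}^c_\infty(x) \right)^2 \leq \left( \frac{50}{B} + \frac{50}{B_o} \right) \left[ \|F\|_\infty^2 + \sigma^2 (1 + 4 \log n) \right].
\]
\end{thm}
In particular, the bound \eqref{eq:original} holds. The statement in \cite{HookerMentch2015} prints $\hat{F}_\infty$ on the left, while the text introducing it and its proof use $\hat{F}^c_\infty$. The former is a misprint, since it would force the correction to vanish in the limit. For fully grown trees on bootstrap samples of two points, for example, $\hat{F}^c_\infty(X_1) - \hat{F}_\infty(X_1) = (Y_1 - Y_2)/8$.

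We note that the triple sum in the original proof involves both forests. Its variance is there given the factor $1/B_o$ alone, although it still varies with the first forest when $B_o = \infty$. Counting pairs accounts for both sources of variation at once. It gives the bound $25 (1/B + 1/B_o) \max_i Y_i^2$ for every fixed data set, so the distribution of the errors matters only through $E \max_i Y_i^2$.

The proof in \cite{HookerMentch2015} uses the in-sample residuals of Step 2, but the algorithm described there uses out-of-bag residuals. These are $e_j = Y_j - G_j$, where $G_j$ averages $T_b(X_j)$ over the trees whose samples omit observation $j$; we set $G_j = 0$ if there are none. In \eqref{eq:infinite} we then take $e^\infty_j = Y_j - g_j$, where $g_j = E_\Omega [ T_1(X_j) \mid j \mbox{ is omitted} ]$ is the limit of $G_j$ (see also \cite[Lemma 1]{RamosajPauly2018}). Appendix \ref{app:oob} extends the bound to this version:
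\begin{prop} \label{prop:oob}
In the setting of Theorem \ref{thm:main}, suppose that a tree omits each observation with probability at least $p > 0$. With out-of-bag residuals,
\[
E \left( \hat{F}^c_{BB_o}(x) - \hat{F}^c_\infty(x) \right)^2 \leq \left( \frac{2 (3 + \sqrt{2/p})^2}{B} + \frac{18}{B_o} \right) K_n.
\]
\end{prop}
Since $2(3+\sqrt{7})^2 < 64$, this implies \eqref{eq:original} whenever $p \geq 2/7$. That includes bootstrap samples with $n \geq 3$, for which $(1-1/n)^n \geq 8/27$, and subsamples of size at most $5n/7$.

\section{A Case Study with Three Observations} \label{sec:case}

If the second forest is grown by running CART on the bootstrapped responses, as one would in practice, its splits depend on $\hat{F}_B$ and hence on the first set of seeds. Neither the original proof nor ours covers this case, and the bound is in fact false there. Below, a \emph{stump} is a CART tree with one least-squares cut, placed midway between adjacent sampled covariates, with ties broken by any fixed rule.
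\begin{prop} \label{prop:counter}
Let $n = 3$, let the $X_i$ be uniform on $[0,1]$ and the $\epsilon_i$ be $N(0,\sigma^2)$, all independent, with $\sigma > 0$ and $F$ bounded. Let both forests consist of stumps on bootstrap samples, the second being split on the bootstrapped responses. For either kind of residual there is $c > 0$ such that
\[
E \left( \hat{F}^c_{BB_o}(0) - A \right)^2 \geq \frac{c}{\sqrt{B}}
\]
for all large $B$, all $B_o$ and every function $A$ of the data.
\end{prop}
Taking $B_o = B$ rules out any bound of order $1/B + 1/B_o$, however the infinite version is defined. The proof is in Appendix \ref{app:counter}. The data fall within $B^{-1/2}$ of a tie between two cuts with probability of order $B^{-1/2}$, and the noise in the first forest then breaks the tie in the same way throughout the second. The same instability of hard thresholds is studied in \cite{BuhlmannYu2002}.

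The term in $B_o$ does survive. As shown at the start of Appendix \ref{app:oob}, using $B_o$ residual bootstrap trees in place of infinitely many adds at most $18 K_n / B_o$ to the mean squared error, even when they are split in this way.

\section{Conclusion}

We have proved the bound of \cite{HookerMentch2015}, in the model of its original proof and with smaller constants, by treating the corrected forest as the average of a two-way table. The bound extends to out-of-bag residuals. It does not extend to trees split on the bootstrapped responses, and we have not determined the general rate in $B$ for that case.

\appendix

\section{Proof of Theorem \ref{thm:main}} \label{app:main}

\begin{proof}
Fix the data and let $M = \max_i |Y_i|$. The estimate $\hat{F}^c_{BB_o}(x)$ is the average of the $B \times B_o$ table
\[
H_{bk} = 2 T_b(x) - \sum_{i,j} V_{ij}(\Omega^o_k) \left[ T_b(X_i) + Y_j - T_b(X_j) \right].
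\]
Each entry has mean $\hat{F}^c_\infty(x)$, satisfies $|H_{bk}| \leq 2M + 3M$, and depends only on $\Omega_b$ and $\Omega^o_k$. Two entries are therefore independent unless they share a row or a column, and any covariance is at most $25 M^2$. Among ordered pairs of entries, a fraction $1/B$ share a row and a fraction $1/B_o$ share a column. The variance of an average is the average of the covariances, so
\[
E_\Omega \left( \hat{F}^c_{BB_o}(x) - \hat{F}^c_\infty(x) \right)^2 \leq 25 M^2 \left( \frac{1}{B} + \frac{1}{B_o} \right).
\]

It remains to check that $E M^2 \leq 2 K_n$, which is the standard bound on a Gaussian maximum \cite{BLM2013}. Write $\epsilon_i = \sigma Z_i$ with $Z_i \sim N(0,1)$, so that $M^2 \leq 2 \|F\|_\infty^2 + 2 \sigma^2 \max_i Z_i^2$. For $n = 1$ we have $E Z_1^2 = 1$. For $n \geq 2$, Jensen's inequality and $E e^{3 Z_i^2/8} = 2$ give
\[
E \max_i Z_i^2 \leq \frac{8}{3} \log \sum_i E e^{3 Z_i^2/8} = \frac{8}{3} \log (2n) \leq \frac{4}{3} \log 2 + 4 \log n \leq 1 + 4 \log n. \qedhere
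\]
\end{proof}

\section{Proof of Proposition \ref{prop:oob}} \label{app:oob}

\begin{proof}
Fix the data, let $M = \max_i |Y_i|$, and let $\bar{F}$ be the conditional mean of $\hat{F}^c_{BB_o}(x)$ given $\Omega_1,\ldots,\Omega_B$. Given these seeds the $T^o_k(x)$ are i.i.d.\ and bounded by $3M$. Hence, for any function $A$ of the data,
\begin{equation} \label{eq:split}
0 \leq E_\Omega \left( \hat{F}^c_{BB_o}(x) - A \right)^2 - E_\Omega \left( \bar{F} - A \right)^2 \leq \frac{9 M^2}{B_o}.
\end{equation}
This holds for either kind of residual, and even if the weights depend on the first forest.

The number $N_j$ of trees that omit $j$ is binomial with success probability $p_j \geq p$. Given which trees these are, their predictions at $X_j$ are independent, bounded by $M$ and have mean $g_j$. Since $E (N_j+1)^{-1} = [1-(1-p_j)^{B+1}]/[(B+1)p_j]$,
\begin{equation} \label{eq:oob}
E_\Omega (G_j - g_j)^2 \leq E_\Omega \frac{M^2}{\max(N_j,1)} \leq E_\Omega \frac{2M^2}{N_j+1} \leq \frac{2M^2}{pB}.
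\end{equation}
Also $R = \hat{F}_B - \hat{F}_\infty$ satisfies $E_\Omega R(z)^2 \leq M^2/B$ at every $z$. By \eqref{eq:second} and \eqref{eq:infinite},
\[
\bar{F} - \hat{F}^c_\infty(x) = 2 R(x) - \sum_{i,j} v_{ij} \left[ R(X_i) - (G_j - g_j) \right],
\]
which has $L^2$ norm at most $(3 + \sqrt{2/p}) M / \sqrt{B}$ by the triangle inequality. Now apply \eqref{eq:split} with $A = \hat{F}^c_\infty(x)$ and use $E M^2 \leq 2 K_n$.
\end{proof}

\section{Proof of Proposition \ref{prop:counter}} \label{app:counter}

\begin{proof}
We work on the event $X_1 < X_2 < (X_1+X_3)/2$, which has positive probability. A stump that sees all three points, with responses $y_1,y_2,y_3$, has residual sum of squares $(y_3-y_2)^2/2$ if it cuts to the left of $X_2$ and $(y_2-y_1)^2/2$ if it cuts to the right. It thus cuts left when $(y_3-y_1)(2y_2-y_1-y_3)$ is positive and right when this is negative.

\emph{The first forest.} For $Y$ near $y^* = (0,3,5)$, the 27 bootstrap samples give the following stumps.
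\begin{center}
\begin{tabular}{|l|c|ccc|} \hline
Points sampled & Count & $T(X_1) = T(0)$ & $T(X_2)$ & $T(X_3)$ \\ \hline
$\{i\}$, $i = 1,2,3$ & 1 each & $Y_i$ & $Y_i$ & $Y_i$ \\
$\{1,2\}$ & 6 & $Y_1$ & $Y_2$ & $Y_2$ \\
$\{1,3\}$ & 6 & $Y_1$ & $Y_1$ & $Y_3$ \\
$\{2,3\}$ & 6 & $Y_2$ & $Y_2$ & $Y_3$ \\
$\{1,2,3\}$ & 6 & $Y_1$ & $(Y_2+Y_3)/2$ & $(Y_2+Y_3)/2$ \\ \hline
\end{tabular}
\end{center}
Let $f$ be the vector of fitted values $\hat{F}_B(X_i)$ and $e$ the vector of residuals. Their limits as $B \to \infty$ are linear in $Y$ near $y^*$, and at $y^*$ they equal
\[
f^* = \frac{(26,68,110)}{27}, \qquad e^* = \frac{(-26,13,25)}{27} \mbox{ (in-sample)}, \qquad e^* = \frac{(-26,19,19)}{8} \mbox{ (out-of-bag)}.
\]
The quantity $\Delta = 2f_2 - f_1 - f_3$ is an average of $B$ i.i.d.\ bounded terms. From the table, these have mean $\mu = (5Y_2 - 2Y_1 - 3Y_3)/9$, and at $y^*$ they have mean 0 and variance 12.

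\emph{The second forest.} A stump draws one of 27 index triples $J = (j_1,j_2,j_3)$ and uses the responses $y_i = f_i + e_{j_i}$. If its sample misses a point, its prediction at 0 is the response of the leftmost sampled point, which is continuous in $(f,e)$. Otherwise, which has probability $2/9$, it predicts $y_1$ after a left cut and $(y_1+y_2)/2$ after a right cut. The choice follows the sign of
\[
(f_3 - f_1 + e_{j_3} - e_{j_1}) (\Delta + \delta_J), \qquad \delta_J = 2 e_{j_2} - e_{j_1} - e_{j_3}.
\]
At $(f^*,e^*)$ the first factor is never zero, and the second is zero exactly when $e^*_{j_1} = e^*_{j_2} = e^*_{j_3}$. Call such triples \emph{tied}. For all other triples the cut is constant near $(f^*,e^*)$. For a tied triple the first factor is positive near that point, and at that point a left cut predicts $(f_2^* - f_1^*)/2 = 7/9$ less than a right cut. The conditional mean $\bar{F}$ of Appendix \ref{app:oob} therefore satisfies
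\[
\bar{F} = a + \gamma L + o(1) \quad \mbox{as } (f,e) \to (f^*,e^*), \qquad \gamma = \frac{2}{9} \cdot \frac{1}{27} \cdot \frac{7}{9},
\]
where $a$ is a constant and $L$ is the number of tied triples that cut left.

With in-sample residuals, the tied triples are the three constant ones, which have $\delta_J = 0$. Thus $L = 3$ if $\Delta > 0$ and $L = 0$ if $\Delta < 0$. With out-of-bag residuals, the six non-constant triples in $\{2,3\}^3$ are also tied. Exchanging the labels 2 and 3 groups them into three pairs with opposite values of $\delta_J$, so $L \geq 6$ if $\Delta > 0$ and $L \leq 3$ if $\Delta < 0$. In both cases there are a constant $m$ and an open neighborhood $U$ of $(f^*,e^*)$ on which
\begin{equation} \label{eq:jump}
\bar{F} \geq m + \gamma \ \mbox{ if } \Delta > 0, \qquad \bar{F} \leq m - \gamma \ \mbox{ if } \Delta < 0.
\end{equation}

\emph{The chance of a near tie.} Choose a closed ball $S$ about $y^*$ on which the table is valid, the terms of $\Delta$ have variance at least 1, and the limit of $(f,e)$ lies in $U$. These limits form a compact subset of $U$, so Chebyshev's inequality and \eqref{eq:oob} give $P_\Omega((f,e) \notin U) = O(1/B)$ uniformly for $Y \in S$.

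The Berry--Esseen theorem states that the standardized sum of $B$ i.i.d.\ terms, with variance $s^2$ and third absolute central moment $\rho$, has distribution function within $C \rho / (s^3 \sqrt{B})$ of the standard normal $\Phi$, for an absolute constant $C$. Hence, uniformly over $Y \in S$ with $|\mu| \leq B^{-1/2}$, the events $\Delta > 0$ and $\Delta < 0$ each have probability at least $\Phi(-1) - O(B^{-1/2})$. Since $\Phi(-1) > 0.15$, for large $B$ each case of \eqref{eq:jump} occurs with probability at least $1/10$. In one of the two cases $|\bar{F} - A| \geq \gamma$, so by \eqref{eq:split}
\[
E_\Omega \left( \hat{F}^c_{BB_o}(0) - A \right)^2 \geq \gamma^2/10
\]
for all such data. Finally, the plane $\mu = 0$ passes through the center of $S$, and the density of $Y$ given the covariates is bounded below on $S$. The event $\{ Y \in S, \ |\mu| \leq B^{-1/2} \}$ thus has conditional probability at least a constant multiple of $B^{-1/2}$, and averaging over the data completes the proof.
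\end{proof}

\end{document}
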